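# How Far Does Ambiguity Travel? Sharp Bounds on the Optimal Price in Offline Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** When some prices never appear in a firm's sales history, monotonicity yields only bounds on the demand at those prices. Bian, Wang and Qi (2024) use such bounds to choose a pricing policy. We ask what they reveal about the optimal price itself. Intervals for the Q-function are of little help, because they widen with the size of the problem and eventually exclude no price. We study instead the marginal value of inventory, or bid price. For unit demand, we find the exact worst-case width of its identified interval. The width is free of the horizon and, when sale probabilities are bounded away from one, grows as the square root of the inventory. For general time-varying demand satisfying a regularity condition, we show that the sharp bounds on the bid price and on the optimal price are determined, up to explicit errors, by two one-dimensional equations. For smooth demand, all future uncertainty together asymptotically doubles the static range of possibly optimal prices. Finally, computing the identified set exactly is NP-hard, even with two units and one unobserved price.

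**Keywords:** Offline dynamic pricing; Partial identification; Bid price; Sharp bounds; Coupling

## 1 Introduction

A firm with limited stock has usually tried only a few of the prices it could charge. If demand falls with price, the demand at an untried price lies between the demands at its observed neighbors. Many demand models therefore fit the same history, and they can disagree about the best price.

Bian, Wang and Qi (2024), henceforth BWQ, formulate this problem and propose a pessimistic and an opportunistic policy. They note that the optimal policy need not be identified, and that uncertainty in one period is carried to others by the Bellman recursion. This raises a question that comes before the choice of a decision rule:

> *Which prices can be optimal, given the data? Does a longer selling season make this set larger?*

One might expect nothing to survive a long season. Each period adds uncertainty to the value of the future, while the revenue difference between two current prices stays bounded. We show that this expectation is wrong. The current price depends on the future only through differences of values at neighboring inventory levels, and most of the uncertainty cancels in these differences.

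***Managerial insights.*** Data that leave seasonal revenue highly uncertain can still rule out most prices. A price outside our bounds is suboptimal under every compatible demand model, so the bounds can audit an existing pricing rule without reference to risk attitude. Solving a low-demand and a high-demand scenario is not a substitute, because the two solutions need not bracket the true bid price.

### 1.1 Main Results and Contributions

First, we determine exactly how much ambiguity can reach the bid price under unit demand. Suppose that sale probabilities are at most $q<1$ and that every price is at most $g$ above an observed one. With $x$ units, the identified interval has width at most $(2\Gamma_x-1)g$, where $\Gamma_x\sim\sqrt{2x/(\pi(1-q))}$ is an explicit binomial sum. The constant is best possible for every $x$ and $q$ (Theorem 1). Subtracting value intervals gives only $(2x-1)g$.

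Second, we treat the general demand model of BWQ, in which several units can sell at once and the value function need not be concave. We locate the sharp bounds on the bid price and on the optimal price up to an inventory shift of order $\sqrt{T\log T}$ and a bid-price error of order $1/T$, where $T$ is the horizon (Theorem 2). For smooth demand this gives a doubling law (Corollary 1).

Third, we show that deciding exactly whether a price can be optimal is NP-hard (Theorem 3). This holds for unit demand, where sharp bounds on the optimal revenue require only two dynamic programs.

### 1.2 Related Literature

***Pricing with limited data.*** Eren and Maglaras (2010), Allouah et al. (2023) and Bahamou et al. (2024) study static pricing from conversion rates at a few prices. The last paper works with the set of prices that are optimal for some compatible distribution. Our Lemma 1 is a version of that static construction with a unit cost. BWQ is the closest dynamic work. It bounds the regret of two policies and does not characterize the set of optimal prices.

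***Partial identification in sequential problems.*** Bounds based on monotone response go back to Manski (1997). Han (2024) derives identified sets of optimal dynamic treatment regimes by linear programming, in a model with instruments. Givan et al. (2000) compute value intervals for Markov decision processes with interval parameters, which is our baseline below. Engelen et al. (2026) prove hardness results for comparing policies in general robust decision processes. Theorem 3 uses only a two-unit pricing problem.

***Bid prices.*** Concavity under unit demand, and its failure under batch demand, are classical (Lee and Hersh, 1993; Gallego and van Ryzin, 1994). Fluid approximations are known to produce policies with nearly optimal *revenue* (Gallego and van Ryzin, 1994; Talluri and van Ryzin, 1998; Wang and Wang, 2022). We need control of the exact *marginal value*, uniformly over irregular, time-varying demand. Our proofs borrow two standard ideas: preservation of a single sign change (Karlin, 1968) and the Mineka coupling of random walks (see Lindvall, 1992).

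Section 2 gives the model, and Section 3 defines the identified sets. Section 4 states the results, Section 5 works through an example, and Section 6 concludes. Proofs are in the supplement.

## 2 Models and Assumptions

### 2.1 Background

A firm sells without replenishment in periods $t=1,\dots,T$. It chooses prices from a finite set $\mathcal A\subset(0,\infty)$ with extremes $a_{\min}$ and $a_{\max}$. Given the price $a$, demand $D_t$ is a nonnegative integer, independent of the stock and the past. Its CDF is $F_t(\cdot|a)$, its survival function is $\bar F_t=1-F_t$, and its mean $\lambda_t(a)$ is finite. Sales are the smaller of demand and stock. We speak of *unit demand* when $D_t\in\{0,1\}$.

Let $V_t(x)$ be the optimal expected revenue from period $t$ on with $x$ units, so that $V_{T+1}=0$ and $V_t(0)=0$. The *bid price* is $b_t(x)=V_t(x)-V_t(x-1)$. The Bellman equation is $V_t(x)=\max_aQ_t(x,a)$, where

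$$Q_t(x,a)=V_{t+1}(x)+\sum_{d=0}^{x-1}\big[a-b_{t+1}(x-d)\big]\bar F_t(d|a). \tag{1}$$

The difference $Q_t(x,a)-Q_t(x-1,a)$ is an average of $a$ and next-period bid prices. By induction, $0\le b_t(x)\le a_{\max}$.

**Assumption 2.1 (Monotonicity).** $F_t(d|a)$ is nondecreasing in $a$ for all $t$ and $d$.

**Assumption 2.2 (Data).** The law $F_t(\cdot|a)$ is known for the prices in a set $\mathcal O_t\subseteq\mathcal A$ that contains $a_{\min}$.

We thus work at the population level; Remark 2 addresses sampling error. Let $\Theta$ be the set of monotone families $F$ that agree with the data. As in BWQ, no restriction links different periods, so $\Theta$ is a product over $t$. A superscript $F$ indicates the demand model.

Let $\lambda_t^U(a)$ be the mean demand at the nearest observed price at or below $a$. Let $\lambda_t^L(a)$ be the mean at the nearest observed price at or above $a$, or zero if there is none. Then $\lambda_t^L\le\lambda_t\le\lambda_t^U$ on $\Theta$.

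### 2.2 Baseline Methods and Their Limitations

***Comparing Q-intervals.*** One can discard $a$ when $\sup_FQ_1^F(x,a)<\inf_FQ_1^F(x,a')$ for some $a'$. By (1), the Q-values of two prices under the same $F$ differ by at most $2a_{\max}\lambda_1(a_{\min})$. Once the range of $V_1^F(x)$ exceeds this constant, the test discards nothing, even with sharp Q-intervals.

***Comparing extreme scenarios.*** One can solve the problem under the lowest and the highest compatible demand. The resulting bid prices need not enclose the others, as Section 5 shows.

## 3 A Partial Identification Framework for the Optimal Price

**Definition 1.** The sharp identified sets of the optimal price and of the bid price are

$$\mathcal S_t(x)=\bigcup_{F\in\Theta}\arg\max_aQ_t^F(x,a),\qquad \mathcal B_t(x)=\{b_t^F(x):F\in\Theta\}.$$

Since $\Theta$ is compact and convex and $b_t^F(x)$ is continuous in $F$, the set $\mathcal B_t(x)$ is a closed interval. We write $\mathcal B_1(x)=[b^-(x),b^+(x)]$, and we write $s^-(x)$ and $s^+(x)$ for the smallest and largest elements of $\mathcal S_1(x)$. Later periods are covered by relabeling.

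We first solve a static problem. Call a price *$\gamma$-optimal* in period $t$ if it maximizes $(a-\gamma)\lambda_t(a)$. Let $\mathcal C_t(\gamma)$ be the set of prices that are $\gamma$-optimal for some $F\in\Theta$, and put

$$h_t^L(\gamma)=\max_a\,(a-\gamma)\lambda_t^L(a).$$

**Lemma 1.** *Suppose $h_t^L(\gamma)>0$. There is an $F\in\Theta$ under which $a$ is $\gamma$-optimal and has mean demand $\lambda$ if and only if $a>\gamma$ and $h_t^L(\gamma)/(a-\gamma)\le\lambda\le\lambda_t^U(a)$. In particular,*

$$\mathcal C_t(\gamma)=\{a>\gamma:(a-\gamma)\lambda_t^U(a)\ge h_t^L(\gamma)\}. \tag{2}$$

Under unit demand, (1) says that the optimal prices are the $b_{t+1}(x)$-optimal ones. Because $\Theta$ is a product,

$$\mathcal S_t(x)=\bigcup_{\gamma\in\mathcal B_{t+1}(x)}\mathcal C_t(\gamma). \tag{3}$$

In this case the interval $\mathcal B_{t+1}(x)$ captures everything that future ambiguity does to the current decision.

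## 4 Sharp Bounds

### 4.1 A Square-Root Law for Unit Demand

Let $b_t^{\rm pess}$ be the bid price under the sale probabilities $\lambda^L$. It is the bid price of the refined pessimistic recursion of BWQ run on the population bounds. Indeed, the worst case for a price above the bid price is its lowest demand, and a price below the bid price never beats $a_{\max}$.

For $q\in(0,1]$, define

$$\beta_k=\max_{n\ge k}\binom nkq^k(1-q)^{n-k},\qquad \Gamma_x=\sum_{k=0}^{x-1}\beta_k .$$

**Theorem 1.** *Suppose that demand is unit and $\lambda_t(a_{\min})\le q$ for all $t$. Suppose also that $\mathcal O_t$ meets $[a-g,a]$ for every $t$ and every $a\in\mathcal A$. Then for all $T$, $t$, $x\ge1$ and $F\in\Theta$,*

$$-(\Gamma_x-1)\,g\ \le\ b_t^F(x)-b_t^{\rm pess}(x)\ \le\ \Gamma_x\,g .$$

*Both constants are best possible. For every $x$, $q$ and $\eta>0$, there is an instance with $g>0$ and the same data in every period in which both bounds are attained to within $\eta g$.*

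The maximum defining $\beta_k$ is attained at $n=\lfloor k/q\rfloor$. For $q<1$, Stirling's formula gives

$$2\Gamma_x-1\sim\sqrt{\frac{8x}{\pi(1-q)}}\qquad(x\to\infty).$$

As $q\to0$, which corresponds to Poisson arrivals, $\beta_k\to e^{-k}k^k/k!$. With 100 units the worst-case width is then about $16g$, whereas subtracting value intervals can give $199g$.

For $q=1$ we have $\Gamma_x=x$, and there is no cancellation in the worst case. It is therefore randomness in sales that protects the decision. Two sellers who start one unit apart soon have almost the same inventory distribution, so later changes in demand affect them almost equally.

**Remark 1.** No bound proportional to $g$ holds for arbitrary batch demand. Take prices $\frac12$, $\frac12+g$ and $1$. In period 2, one unit is demanded at every price. In period 1, demand is two at price $\frac12$ and zero at price $1$. Then $b_1(2)$ equals $0$ or $\frac12+g$ according as period-1 demand at the middle price is zero or one.

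### 4.2 General Demand and Long Horizons

**Assumption 4.1 (Regularity).** The price $a_{\max}$ is observed in every period. There are $M,p>0$ such that each law $F_t(\cdot|a)$ with $F\in\Theta$ satisfies $\mathbb Ee^{D/M}\le2$ and gives probability at least $p$ to each of two consecutive integers.

The conditions on the laws hold for nondegenerate Bernoulli, Poisson and negative binomial demand when neighboring observed laws are close enough. Throughout this subsection, constants depend only on $\mathcal A$, $M$ and $p$.

The key step concerns a single demand model. It assumes no stationarity, smoothness or concavity.

**Proposition 1.** *Under Assumption 4.1 there is a constant $C_0$ with the following property. Let $T\ge2$, $F\in\Theta$ and $\gamma\in[0,a_{\max}]$. Choose a $\gamma$-optimal price $a_t^\gamma$ in each period, and let $\Lambda=\sum_t\lambda_t(a_t^\gamma)$.*

*(a) If $x\ge\Lambda+C_0\sqrt{T\log T}$, then $b_1(x)\le\gamma+C_0/T$.*

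*(b) If $1\le x\le\Lambda-C_0\sqrt{T\log T}$, then $b_1(x)\ge\gamma-C_0/T$.*

This does not follow from the fluid approximation of $V_1$, whose error can be of order $\sqrt T$. The proof couples two sellers who start one unit apart so that, with high probability, their inventories never cross without meeting.

For $\gamma<a_{\max}$, let $a_t^-(\gamma)$ and $a_t^+(\gamma)$ be the smallest and largest elements of the set (2). Define

$$\Lambda^+(\gamma)=\sum_{t=1}^T\lambda_t^U\big(a_t^-(\gamma)\big),\qquad \Lambda^-(\gamma)=\sum_{t=1}^T\frac{h_t^L(\gamma)}{a_t^+(\gamma)-\gamma}.$$

By Lemma 1, these are the largest and smallest values that $\Lambda$ can take over $\Theta$. Both are nonincreasing in $\gamma$, and each can be evaluated in $O(T|\mathcal A|)$ operations.

**Theorem 2.** *Under Assumption 4.1 there is a constant $C$ with the following property. Let $T\ge2$, $\Delta=C\sqrt{T\log T}$ and $\varepsilon=C/T$. For every $x\ge\Delta$, every $\gamma\in[0,a_{\max}-\varepsilon)$ and either choice of the sign $\pm$,*

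$$x\ge\Lambda^\pm(\gamma)+\Delta\ \Longrightarrow\ b^\pm(x)\le\gamma+\varepsilon\ \text{ and }\ s^\pm(x)\le a_1^\pm(\gamma+\varepsilon), \tag{4}$$

$$x\le\Lambda^\pm(\gamma)-\Delta\ \Longrightarrow\ b^\pm(x)\ge\gamma-\varepsilon\ \text{ and }\ s^\pm(x)\ge a_1^\pm(\gamma-\varepsilon). \tag{5}$$

The theorem bounds each sharp endpoint from both sides. Up to the stated errors, the endpoints are found in three steps:

1. Find by bisection the points $\gamma^-$ and $\gamma^+$ at which $\Lambda^-$ and $\Lambda^+$ cross $x$.
2. Report $[\gamma^-,\gamma^+]$ for the bid price.
3. Report $[a_1^-(\gamma^-),a_1^+(\gamma^+)]$ for the optimal price.

No Bellman recursion is involved. With stationary data, the output depends on $x$ and $T$ only through $x/T$.

**Remark 2.** The outer bounds are (4) with the sign $+$ and (5) with the sign $-$. Their proof uses only the necessity part of Lemma 1. They therefore hold for the true bid price and optimal price when $\lambda^L$ and $\lambda^U$ are any nonnegative, nonincreasing confidence bounds that cover the true means. For this, only the true laws need to satisfy the conditions in Assumption 4.1.

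We can now measure how much the future adds to the static ambiguity.

**Corollary 1 (Doubling law).** *Let the true mean demand be the same function $\lambda$ in every period, twice continuously differentiable with $\lambda'<0$ on $[a_{\min},a_{\max}]$. Fix $\gamma^*\in(0,a_{\max})$. Suppose that $(a-\gamma^*)\lambda(a)$ has a unique maximizer $a^*$, which is interior and has second derivative $-\kappa<0$.*

*Let $\mathcal A$ be an equally spaced grid in which every $n$th price is observed, with $n\ge2$ and both ends included. Let $g$ be $n-1$ grid steps, and suppose each grid satisfies Assumption 4.1. Put*

$$w=\sqrt{2g\lambda(a^*)/\kappa}.$$

*As $g\to0$, the endpoints of $\mathcal C_1(\gamma^*)$ are $a^*\pm(1+o(1))w$. If first $T\to\infty$ with $x/T\to\lambda(a^*)$, and then $g\to0$,*

$$s^\pm(x)=a^*\pm(2+o(1))\,w .$$

A firm that knew its bid price to be $\gamma^*$ would face an ambiguity of $w$ on each side. Unobserved prices in all later periods together add one more $w$.

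### 4.3 Exact Computation

Under unit demand, the optimal value increases with the sale probabilities. Its sharp bounds therefore come from solving (1) at $\lambda^L$ and at $\lambda^U$. Since $b_t(1)=V_t(1)$, formula (3) then settles the case of one unit. A second unit changes the picture.

**Theorem 3.** *Given rational data, deciding whether a price belongs to $\mathcal S_1(2)$ is NP-hard. This holds for unit demand with $\mathcal A=\{1,2,4,5,8\}$, even if only the price $8$ is ever unobserved.*

The reduction is from Subset Sum. It shows hardness of exact computation and does not rule out approximation.

## 5 A Numerical Illustration

We use the Poisson design of BWQ, with $\mathcal A=\{1,\dots,10\}$ and $\lambda(a)=(11-a)/2$. As in their second scenario, the prices $2$, $4$ and $8$ are unobserved. We let $T\to\infty$ with $x/T\to3/2$, the ratio in their shortest experiment.

The neighbors of a missing price have means $\mu+1$ and $\mu$, with $\mu\ge1$. Every compatible law at that price has $\mathbb P(D=0)\ge e^{-\mu-1}$ and $\mathbb P(D=1)\ge e^{-\mu-1}(\mu+2-e)>0$. Thus Assumption 4.1 holds. Lemma 1 gives the following values.

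| $\gamma$ | $h^L(\gamma)$ | $\mathcal C(\gamma)$ | $\Lambda^-/T$ | $\Lambda^+/T$ |
|---|---|---|---|---|
| $(2,5)$ | $2(7-\gamma)$ | $\{7,8\}$ | $2(7-\gamma)/(8-\gamma)$ | $2$ |
| $(5,7)$ | $9-\gamma$ | $\{8,9\}$ | $1$ | $2$ |
| $(7,8)$ | $9-\gamma$ | $\{9\}$ | $1$ | $1$ |

The last two columns cross $3/2$ at $\gamma^-=4$ and $\gamma^+=7$. By Theorem 2, $\mathcal B_1(x)$ converges to $[4,7]$. For all large $T$, the sharp bounds on the optimal price are exactly $7$ and $9$, so seven of the ten prices are excluded.

Both baselines fail here. The fluid revenues under the lowest and highest demand are $11.5T$ and $12.5T$, so comparing Q-intervals eventually excludes nothing. By Proposition 1, the bid prices in these two scenarios converge to $5$ and $7$, so comparing them misses the range $[4,5)$.

## 6 Discussion

***Values versus decisions.*** Uncertainty about revenue can grow in proportion to the stock. Uncertainty about the bid price grows at most as its square root under noisy unit demand, and under Assumption 4.1 it is governed in large markets by static quantities. Wide value intervals are therefore not evidence that the data say little about pricing.

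***Limitations.*** The exact constant in Theorem 1 is specific to unit demand. For batch demand, Theorem 2 locates the extreme elements of $\mathcal S_1(x)$ but does not say which intermediate prices belong to it. Restrictions that link periods, such as the temporal stability considered by BWQ, preserve our outer bounds but may make them less than sharp.

## Supplemental Materials: Proofs and Auxiliary Lemmas

### A.1 Proof of Lemma 1

Under any $F\in\Theta$, the maximum of $(a-\gamma)\lambda_t(a)$ is at least $h_t^L(\gamma)>0$. This gives necessity.

Conversely, the stated conditions imply $\lambda_t^L(a)\le\lambda\le\lambda_t^U(a)$. Hence $\lambda$ is the mean of a mixture of the laws at the two observed neighbors of $a$. Here an observed price is its own neighbor, and a missing upper neighbor has zero demand.

Assign this mixture to the unobserved prices above the lower neighbor of $a$, up to and including $a$. Give every other unobserved price the law of its upper neighbor. The resulting family is monotone. Prices carrying the mixture earn at most $(a-\gamma)\lambda$, and all others earn at most $h_t^L(\gamma)\le(a-\gamma)\lambda$. ∎

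### A.2 An Auxiliary Lemma

Let $r_t(y)\in[0,q]$ be nondecreasing in $y\ge1$. Consider a chain $X_t$ that moves from $y$ to $y-1$ in period $t$ with probability $r_t(y)$ and otherwise stays put. Zero is absorbing. For $y\ge1$, define

$$d_t(y)=\mathbb P(X_t=y\mid X_1=x)-\mathbb P(X_t=y\mid X_1=x-1),\qquad G_t(y)=\sum_{z\ge y}d_t(z).$$

**Lemma 2.** *For $1\le y\le x$,*

$$\sum_tr_t(y)\max\{d_t(y),0\}\le\beta_{x-y},\qquad \sum_tr_t(y)\max\{-d_t(y),0\}\le\beta_{x-y}\mathbf 1\{y<x\}.$$

*Proof.* We have $G_1(y)=\mathbf 1\{y=x\}$ and

$$G_{t+1}(y)=G_t(y)-r_t(y)d_t(y)=(1-r_t(y))G_t(y)+r_t(y)G_t(y+1). \tag{6}$$

Thus $G_t\ge0$. The two sums in the lemma are the total fall and the total rise of the sequence $t\mapsto G_t(y)$.

We claim that there are integers $x=m_1\ge m_2\ge\dots\ge1$ such that $d_t(y)\le0$ for $1\le y<m_t$ and $d_t(y)\ge0$ for $y\ge m_t$. This holds at $t=1$. The identity

$$d_{t+1}(y)=(1-r_t(y))d_t(y)+r_t(y+1)d_t(y+1)$$

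preserves the signs at all $y\ne m_t-1$. We can therefore take $m_{t+1}\in\{m_t-1,m_t\}$, which proves the claim.

Since $m_t$ is nonincreasing, $G_t(y)$ first rises and then falls as $t$ grows. Its total rise and total fall are each at most $\max_tG_t(y)$. For $y=x$ it never rises.

It remains to bound the maximum. Put $p_t=r_t(m_t)$. Monotonicity of $r_t$ and the sign pattern give $(r_t(y)-p_t)d_t(y)\ge0$. By (6),

$$G_{t+1}(y)\le(1-p_t)G_t(y)+p_tG_t(y+1).$$

By induction, $G_t(y)$ is at most the probability that independent Bernoulli variables with means $p_1,\dots,p_{t-1}$ sum to $x-y$. This probability is affine in each $p_i$, so its maximum over $[0,q]^{t-1}$ is attained at a vertex. At a vertex it is a binomial probability, which is at most $\beta_{x-y}$. ∎

### A.3 Proof of Theorem 1

**The bounds.** By relabeling, take $t=1$. Fix $F\in\Theta$. For $\theta\in[0,1]$, consider a seller who in period $t$ chooses among the following pairs of a price and a sale probability:

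- the *fixed* items $(a,\lambda_t^L(a))$, for $a\in\mathcal A$;
- the *moving* items $(a-(1-\theta)g,\lambda_t(a))$, for $a\in\mathcal A$.

For $\gamma\in[0,a_{\max}]$, let $h_t^\theta(\gamma)$ be the maximum of $(\text{price}-\gamma)\times\text{probability}$ over all items. This function is nonincreasing and $1$-Lipschitz, and it vanishes at $a_{\max}$.

At $\theta=1$, every fixed item with positive gain is dominated by its moving counterpart. The values are then those of $F$. At $\theta=0$, every moving item with positive gain is dominated by the fixed item at an observed price in $[a-g,a]$. The values are then the pessimistic ones.

With the convention $b_t^\theta(0)=a_{\max}$, the Bellman equation gives

$$b_t^\theta(y)=b_{t+1}^\theta(y)+h_t^\theta\big(b_{t+1}^\theta(y)\big)-h_t^\theta\big(b_{t+1}^\theta(y-1)\big). \tag{7}$$

By induction, $b_{t+1}^\theta(y)\le b_t^\theta(y)\le b_{t+1}^\theta(y-1)$. Bid prices thus lie in $[0,a_{\max}]$ and are nonincreasing in $y$. Choose the optimal policy that breaks ties toward the largest sale probability. Its sale probabilities $r_t(y)$ are nondecreasing in $y$. Let $I_t(y)\in\{0,1\}$ indicate that it uses a moving item.

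Each value $V_1^\theta(y)$ is a maximum of finitely many affine functions of $\theta$, one for each deterministic Markov policy. Outside a finite set of $\theta$, its derivative equals the slope of any optimal policy. That slope is $g$ times the expected number of sales made with moving items. Subtracting the slopes at $x$ and $x-1$ gives

$$\frac{d}{d\theta}b_1^\theta(x)=g\sum_{y=1}^x\sum_{t=1}^TI_t(y)r_t(y)d_t(y). \tag{8}$$

By Lemma 2 and $\beta_0=1$, the right side lies in $[-(\Gamma_x-1)g,\Gamma_xg]$. Integrating over $\theta$ proves the bounds.

**Sharpness.** We build data in which different inventory levels use different prices but sell with nearly the same probability. Fix $T>x$ and $\delta\in(0,1)$. On $[0,1]$, define

$$r(\gamma)=q(1-\delta\gamma),\qquad h(\gamma)=\int_\gamma^1r(u)\,du,\qquad a(\gamma)=\gamma+\frac{h(\gamma)}{r(\gamma)}.$$

For $\gamma<1$ we have $a'(\gamma)=q\delta h(\gamma)/r(\gamma)^2>0$. The line $u\mapsto(a(\gamma)-u)r(\gamma)$ is the tangent at $\gamma$ to the strictly convex function $h$.

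Run (7) with this $h$ and the convention $b_t(0)=1$. Whenever $b_{t+1}(y-1)>b_{t+1}(y)$, the number $b_t(y)$ lies strictly between them. By induction, $b_{t+1}(1),\dots,b_{t+1}(x)$ are all less than one, and they are distinct when $t\le T-x$.

In every period, let the observed prices be $a(\gamma)$, with sale probabilities $r(\gamma)$, where $\gamma$ ranges over the finite set $\{b_{t+1}(y):1\le t\le T,\ 1\le y\le x\}$. These data are monotone. Among the observed prices, $a(b_{t+1}(y))$ is uniquely optimal in state $(t,y)$, and its gain is positive.

Add an unobserved *twin* $a+g$ for each observed price $a$, with $g$ smaller than all gaps. In each period, a twin can be *raised* to the sale probability of $a$ or left at its lowest compatible probability. Every such choice lies in $\Theta$.

For small enough $g$, it is optimal in each state to use the twin of the original price if that twin is raised, and the original price otherwise. Sale probabilities are then unchanged. Hence $b_1^F(x)-b_1^{\rm pess}(x)$ equals the right side of (8), with $I_t(y)$ indicating a raised twin.

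For $t\le T-x$ the indicators can be chosen freely. Take either $I_t(y)=\mathbf 1\{d_t(y)>0\}$ or $I_t(y)=\mathbf 1\{d_t(y)<0\}$, and raise nothing afterwards. These choices collect, respectively, the total fall and the total rise of each $G_t(y)$ over the first $T-x$ periods.

As $\delta\to0$, $G_t(y)$ tends to $\mathbb P(\mathrm{Bin}(t-1,q)=x-y)$. As $T\to\infty$, the total fall of this sequence tends to $\beta_{x-y}$, and its total rise tends to $\beta_{x-y}\mathbf 1\{y<x\}$. Choosing $T$ large, then $\delta$ small, then $g$ small completes the proof. ∎

### A.4 Proof of Proposition 1

Implied constants depend only on $\mathcal A$, $M$ and $p$. Choose an integer $B=O(\log T)$ such that every demand law satisfies $\mathbb E(D-B)^+<\min\{p,T^{-7}\}$. The same bound then holds for $\mathbb P(D>B)$. Let $E_1,\dots,E_T$ be independent demands at the prices $a_t^\gamma$.

**Step 1: the coupling.** A *leader* with stock $Z_t$ uses an optimal policy, and a *follower* has stock $Y_t$. For part (a), set $(Z_1,Y_1)=(x,x-1)$ and $J_t=Z_t-Y_t$. For part (b), set $(Z_1,Y_1)=(x-1,x)$ and $J_t=Y_t-Z_t$. There are two kinds of period.

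- In a *near* period, $1\le J_t\le B$, and the follower posts the leader's price. Let $k$ and $k+1$ be the integers from Assumption 4.1, which are at most $B$. The pair of demands is $(k,k+1)$ with probability $p$ and $(k+1,k)$ with probability $p$. Otherwise the demands are equal and drawn from the remaining mass. Both marginals are correct.
- In a *far* period, $J_t>B$. The follower posts $a_t^\gamma$ and receives demand $E_t$. The leader's demand is drawn independently.

Let $\tau$ be the first $t$ at which $J_t=0$, or $Y_t\le2B$, or $t=T+1$, or an earlier demand has exceeded $B$.

In near periods before $\tau$, both stocks exceed $B$. As long as demands are at most $B$, the gap changes by at most one in a near period and by at most $B$ in a far period. It therefore cannot become negative.

**Step 2: near periods are few.** Let $f(j)=j(2B+2-j)$ for $0\le j\le B+1$, and let $f(j)=(B+1)^2$ for larger $j$. Consider the nonnegative process $f(J_t)\mathbf 1\{t<\tau\}$. It decreases in conditional expectation by at least $2p$ in a near period. It cannot increase in a far period, where $f$ is maximal.

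From any history, the expected number of remaining near periods before $\tau$ is thus at most $(B+1)^2/(2p)$. By Markov's inequality, the conditional probability of $\lceil(B+1)^2/p\rceil$ more near periods is at most $1/2$. Iterating, their total number $N$ is $O(\log^3T)$ with probability at least $1-T^{-6}$.

Let $\mathcal G$ be the event on which the following hold:

- this bound on $N$ is satisfied;
- no demand drawn before $\tau$, and no $E_t$, exceeds $B$;
- $|\sum_tE_t-\Lambda|\le C_1\sqrt{T\log T}$.

For a suitable $C_1$, Bernstein's inequality and a union bound give $\mathbb P(\mathcal G^c)=O(T^{-6})$.

**Step 3: comparing values.** Put

$$W_t=V_t(Z_t)-V_t(Y_t)-\gamma(Z_t-Y_t).$$

In both parts, the claim is that $W_1=O(1/T)$.

Let $a^Z,a^Y$ be the prices and $S^Z,S^Y$ the sales in a period $t<\tau$. The Bellman equation holds with equality for the leader and as an inequality for the follower. With expectations conditional on the past,

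$$W_t\le\mathbb EW_{t+1}+(a^Z-\gamma)\mathbb ES^Z-(a^Y-\gamma)\mathbb ES^Y .$$

In a near period, the prices agree and the expected sales differ by at most $T^{-7}$. In a far period, let $h_t=(a_t^\gamma-\gamma)\lambda_t(a_t^\gamma)$, which is nonnegative because $\gamma\le a_{\max}$. The leader's term is at most $h_t$, and the follower's is at least $h_t-a_{\max}T^{-7}$. Summing up to $\tau$ gives

$$W_1\le\mathbb EW_\tau+O(T^{-6}).$$

We have $|W_\tau|\le a_{\max}|J_\tau|$. Also $\mathbb EJ_\tau^2=O(T^2)$, because $|J_\tau|$ is at most one plus the sum of $2T$ demands. By Cauchy–Schwarz, $\mathcal G^c$ contributes $O(T^{-2})$. It remains to show that $W_\tau\le O(1/T)$ on $\mathcal G$.

**Step 4: part (a).** On $\mathcal G$, the follower sells at most $\sum_tE_t+BN\le\Lambda+O(\sqrt{T\log T})$ units. For large $C_0$ this gives $Y_\tau>2B$. Hence either $J_\tau=0$ and $W_\tau=0$, or $\tau=T+1$ and $W_\tau=-\gamma J_\tau\le0$.

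**Step 5: part (b).** Choose $n=O(\log T)$ with $\mathbb P(\mathrm{Bin}(n,p)<2B)\le T^{-2}$. Since $\Lambda\le MT$, the hypothesis forces $T>n$ when $C_0$ is large.

Suppose that $\tau>T-n+1$ on $\mathcal G$. In the first $T-n$ periods, the follower has then faced demand of at least $\sum_tE_t-B(N+n)\ge x$. Its stock at time $T-n+1$ is zero, which contradicts the definition of $\tau$.

Thus at least $n$ periods remain at $\tau$. Either $J_\tau=0$ and $W_\tau=0$, or $Z_\tau<Y_\tau\le2B$. In the second case, posting $a_{\max}$ throughout sells all $Y_\tau$ units with probability at least $1-T^{-2}$. Since $V_\tau(Z_\tau)\le a_{\max}Z_\tau$,

$$W_\tau\le(a_{\max}-\gamma)(Z_\tau-Y_\tau)+2Ba_{\max}T^{-2}\le O(1/T).\qquad∎$$

### A.5 Proof of Theorem 2

By enlarging $C$, we may assume that $T$ is large, since otherwise the range of $\gamma$ is empty. We may also assume $x>B$, with $B$ as in Section A.4. Below, $C'$ does not depend on $C$.

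Fix $F\in\Theta$ and a sequence of $\gamma$-optimal prices with total mean $\Lambda$. Write $\lambda=\lambda_1$, and let $c>0$ be $p$ times the smallest gap in $\mathcal A$. By (1) and the choice of $B$,

$$Q_1(x,a)-Q_1(x,a')=H+\sum_{d=0}^{B-1}\big[b_2(x-d)-\gamma\big]\big[\bar F_1(d|a')-\bar F_1(d|a)\big]+O(T^{-7}), \tag{9}$$

where $H=(a-\gamma)\lambda(a)-(a'-\gamma)\lambda(a')$.

**Claim 1.** *If $x\ge\Lambda+\Delta$, every optimal first price is at most every $(\gamma+\varepsilon)$-optimal price of period 1.*

Let $a'$ be $(\gamma+\varepsilon)$-optimal, and let $a>a'$. Proposition 1(a), applied to periods $2,\dots,T$, gives $b_2(x-d)\le\gamma+2C_0/T$ for $d<B$. By monotonicity, the second bracket in (9) is nonnegative. Hence (9) is at most $H+C'/T$.

Optimality of $a'$ gives $H\le-\varepsilon[\lambda(a')-\lambda(a)]$. It also gives

$$(a'-\gamma-\varepsilon)[\lambda(a')-\lambda(a)]\ge(a-a')\lambda(a)\ge c .$$

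Thus $H\le-\varepsilon c/a_{\max}$, and (9) is negative for large $C$.

**Claim 2.** *If $x\le\Lambda-\Delta$, every optimal first price is at least every $(\gamma-\varepsilon)$-optimal price of period 1.*

Let $a'$ be $(\gamma-\varepsilon)$-optimal, and let $a<a'$. Now the second bracket in (9) is nonpositive, and Proposition 1(b) again bounds (9) by $H+C'/T$.

Put $\ell=\lambda(a)-\lambda(a')\ge0$. Optimality of $a'$ gives $H\le-\varepsilon\ell$. We also have

$$H=(a-\gamma)\ell-(a'-a)\lambda(a')\le a_{\max}\ell-c.$$

Use the first bound when $\ell\ge c/(2a_{\max})$ and the second otherwise. In both cases (9) is negative for large $C$.

**Outer bounds.** For every $F$ we have $\Lambda^-(\gamma)\le\Lambda\le\Lambda^+(\gamma)$. Every $\gamma'$-optimal price of period 1 lies between $a_1^-(\gamma')$ and $a_1^+(\gamma')$. Proposition 1 and the two claims therefore give (4) with the sign $+$ and (5) with the sign $-$.

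**Inner bounds.** By Lemma 1 and the product structure of $\Theta$, some $F$ attains $\Lambda=\Lambda^+(\gamma)$. Proposition 1(b) then gives the bid-price part of (5) with the sign $+$.

The proof of Claim 2 uses $\Lambda$ only to bound $b_2$, which does not depend on period 1. We may therefore change the period-1 laws so that $a_1^+(\gamma-\varepsilon)$ is $(\gamma-\varepsilon)$-optimal. Claim 2 gives $s^+(x)\ge a_1^+(\gamma-\varepsilon)$.

In the same way, take $F$ attaining $\Lambda^-(\gamma)$ and apply Proposition 1(a). Then change period 1 to make $a_1^-(\gamma+\varepsilon)$ a $(\gamma+\varepsilon)$-optimal price, and apply Claim 1. This proves (4) with the sign $-$. ∎

### A.6 Proof of Corollary 1

Write $\pi_\gamma(a)=(a-\gamma)\lambda(a)$. The map $a\mapsto a+\lambda(a)/\lambda'(a)$ sends $a^*$ to $\gamma^*$ and has derivative $\kappa/|\lambda'(a^*)|>0$ there. Let $\gamma_z$ be its value at $a^*+zw$. All estimates below are uniform for bounded $z$ as $g\to0$.

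For small $g$, the function $\pi_{\gamma_z}$ has its unique maximum at $a^*+zw$. Its second derivative is $-\kappa+o(1)$ on shrinking neighborhoods of $a^*$. Outside any fixed neighborhood of $a^*$, it stays bounded away from its maximum. Observed prices are at most $2g$ apart, so $h^L(\gamma_z)=\max\pi_{\gamma_z}-O(g^2)$.

Let $a<a_{\max}$ be observed. By (2), the set $\mathcal C(\gamma_z)$ meets $[a,a+g]$ exactly when $\pi_{\gamma_z}(a)+g\lambda(a)\ge h^L(\gamma_z)$. Taylor expansion and $g=o(w)$ give

$$a^\pm(\gamma_z)=a^*+(z\pm1+o(1))w.$$

Setting $z=0$ proves the static claim.

By Lemma 1, $\Lambda^\pm(\gamma_z)/T$ lies between $\lambda^L$ and $\lambda^U$ evaluated at $a^\mp(\gamma_z)$. These differ from $\lambda$ by $O(g)$, so

$$\Lambda^\pm(\gamma_z)/T=\lambda(a^*)+\lambda'(a^*)(z\mp1+o(1))w .$$

Fix $\eta>0$ and a sufficiently small $g$. For all large $T$, the hypothesis of (4) holds at $z=\pm1+\eta$, and that of (5) holds at $z=\pm1-\eta$. Since $\varepsilon\to0$, Theorem 2 places $s^\pm(x)$ within $(\eta+o(1))w$ of $a^*\pm2w$. As $\eta$ is arbitrary, the result follows. ∎

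### A.7 Proof of Theorem 3

Take a Subset Sum instance with positive integers $w_1,\dots,w_n$, total $W$ and target $0\le s\le W$. Let $\epsilon=c/W^3$ for a sufficiently small absolute rational constant $c$. Put

$$\delta_i=\epsilon w_i,\qquad\sigma=\epsilon s,\qquad \kappa_i=\sigma-\frac{\delta_i}2-\sum_{j<i}\delta_j+\sum_{j>i}\delta_j,\qquad\alpha_i=\delta_i(2+\kappa_i),$$

$$\Phi_0=4+8\sum_i\delta_i+4\sum_{j<i}\delta_i\delta_j+2\sigma^2,\qquad\theta=\frac{\Phi_0-\epsilon^2}3,\qquad \nu=\frac{4-\theta}{8-\theta}.$$

The table lists the sale probabilities in chronological order. The only unobserved entries are the $y_i$, and monotonicity allows any $y_i\in[0,\delta_i]$.

| Period | Price 1 | Price 2 | Price 4 | Price 5 | Price 8 |
|---|---|---|---|---|---|
| first | $1$ | $1$ | $1$ | $\nu$ | $\nu$ |
| second | $1/3$ | $1/3$ | $1/3$ | $0$ | $0$ |
| item $i$, for $i=n,\dots,1$ | $\alpha_i$ | $\alpha_i$ | $\alpha_i$ | $\delta_i$ | $y_i$ |
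| next to last | $1$ | $1$ | $0$ | $0$ | $0$ |
| last | $1$ | $0$ | $0$ | $0$ | $0$ |

The last two periods give bid prices $(b(1),b(2))=(2,1)$. Throughout the item periods, the bid prices stay within $O(\epsilon W)$ of this pair.

Price 4 is optimal in the second period, so $b_2(2)=\Phi/3$, where

$$\Phi=b_3(1)+2b_3(2)=2V_3(2)-V_3(1).$$

With two units, price 8 is optimal in the first period exactly when $(8-b_2(2))\nu\ge4-b_2(2)$, that is, when $b_2(2)\ge\theta$. Therefore

$$8\in\mathcal S_1(2)\iff\max_y\Phi\ge\Phi_0-\epsilon^2. \tag{10}$$

**The maximum is attained at a vertex.** Fix all coordinates except $y_i$. View $\Phi$ as a function of the values $(V(1),V(2))$ at the start of item period $i$. It is piecewise affine with gradient $(-1,2)+O(\epsilon W)$, because the Bellman map of item period $j$ has Jacobian $I+O(\delta_j)$ on each piece.

At $y_i=0$, price 4 is optimal at both inventory levels. As $y_i$ grows, price 8 takes over first at inventory 1 and then at inventory 2. Before the first switch, $\Phi$ is constant. Between the switches only $V(1)$ grows, so $\Phi$ decreases. After the second switch, $V(1)$ and $V(2)$ grow at rates $6+O(\epsilon W)$ and $7+O(\epsilon W)$, so $\Phi$ increases. The maximum over $y_i$ is thus attained at $0$ or at $\delta_i$.

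**The value at a vertex.** Set $z_i=1$ if $y_i=0$, in which case price 4 is optimal at both levels. Set $z_i=0$ if $y_i=\delta_i$, in which case price 8 is optimal at both levels. Let $q_i$ be the resulting sale probability, and let $e_i=q_i(\text{price}-2)$. Then

$$q_i=\delta_i(1+z_i+\kappa_iz_i),\qquad e_i=\delta_i(6-2z_i+2\kappa_iz_i).$$

Write $u=b(1)-2$ and $v=b(2)-1$. Going backward in time from $(u,v)=(0,0)$, item $i$ acts by

$$u\mapsto u+e_i-q_iu,\qquad v\mapsto v+q_i+q_i(u-v).$$

Since $\Phi=4+u+2v$ after the last of these steps,

$$\Phi=4+\sum_i(e_i+2q_i)+\sum_{j<i}q_i(e_j-2q_j)+O(\epsilon^3W^3).$$

Here $e_i+2q_i=8\delta_i+4\kappa_i\delta_iz_i$. Up to the same error, the double sum equals $4\sum_{j<i}\delta_i\delta_j(1+z_i)(1-z_j)$. Substituting $\kappa_i$ and using $z_i^2=z_i$ gives

$$\Phi=\Phi_0-2\epsilon^2\Big(\sum_iw_iz_i-s\Big)^2+O(\epsilon^3W^3).$$

For small $c$, the error is at most $\epsilon^2/2$ in absolute value. By (10), $8\in\mathcal S_1(2)$ if and only if some subset of the $w_i$ sums to $s$. All the data have polynomial bit length. ∎
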